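# Half Quadratic Analysis for Mean Shift by Truncation: A Short Proof of the Dual Representation

Claude

*Autonomous unpublished manuscript*

## Abstract

The half-quadratic (HQ) interpretation of mean shift rests on a theorem of Yuan and Li [16]. It represents a strictly convex profile $k$, with finite initial slope and limit zero at infinity, as $k(t)=\sup_p(-pt+\varphi(p))$, where $\varphi$ is concave and strictly increasing. We prove this theorem under its original hypotheses from one formula,

$$\varphi(p)=\int_0^\infty\min\{p,-k'(s)\}\,ds .$$

The shape of $\varphi$ is read from the integrand, and the representation follows by splitting the integral at $t$. No convex conjugate, inverse function or auxiliary minimization is used. For twice differentiable profiles with $-k''/k'$ bounded, the same formula also gives a short proof of Yuan and Li's uni-mode bandwidth bound.

## 1. Introduction

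Mean shift searches for a mode of a kernel density estimate by repeated weighted averaging [6, 3, 4]. Fashing and Tomasi [5] recognized it as a bound optimization. Yuan and Li [16] then showed that, for convex profiles, it is alternate maximization of a single function of the location and of one dual variable per sample. Their main theorem, Theorem 3.1 of [16], supplies the dual function. They omit its proof and refer to standard convex analysis.

Representations of this kind go back to Geman and Reynolds [7]. Black and Rangarajan [1] and Charbonnier *et al*. [2] construct the dual function by inverting a derivative, and the theorem of [2] is, up to signs, the closest predecessor of the one in [16]. Other treatments use the Fenchel conjugate [12, 10, 9]. In either approach one first defines $\varphi$ through an equation or an optimization problem, and then studies that problem to obtain the properties of $\varphi$.

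In this paper we write $\varphi$ down directly, as the area under the weight function $-k'$ truncated at height $p$. The theorem then reduces to the fact that a minimum of two numbers is at most either one.

The area comparison is the idea behind Young's inequality [15], which is also known for discontinuous monotone functions [11]. It appears in probability as the conjugacy of integrated distribution and quantile functions [8]. Closest to our formula, Liu *et al*. [10] express the dual function as an integral of the *inverse* weight function, which measures the same area by horizontal slices. Neither the duality nor the area picture is ours. Our contribution is to take the truncated integral as the definition, so that it yields every assertion of the theorem without inversion.

Section 2 fixes notation. Section 3 proves the theorem, compares the proof with earlier ones, and derives the HQ form of mean shift. Section 4 treats the bandwidth bound, and section 5 concludes.

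## 2. Background of Mean Shift

Let $X=\{x_1,\dots,x_N\}\subset\mathbb R^d$ have positive weights $w_i$ with sum one. For a symmetric positive definite bandwidth matrix $\mathbf H$, put $M^2(x,y,\mathbf H)=(x-y)^T\mathbf H^{-1}(x-y)$. Up to a positive constant factor, the density estimate with profile $k$ is

$$f(x)=\sum_{i=1}^N w_i\,k\big(M^2(x,x_i,\mathbf H)\big).$$

With $g=-k'$, a mean shift step is

$$p_i^l=g\big(M^2(x^{l-1},x_i,\mathbf H)\big),\qquad W_l=\sum_i w_ip_i^l,\qquad x^l=\frac1{W_l}\sum_i w_ip_i^l\,x_i. \tag{1}$$

We write $S$ for the closed convex hull of $X$ and $D_{\mathbf H}=\max_{i,j}M(x_i,x_j,\mathbf H)$ for its diameter.

## 3. Half Quadratic Analysis by Truncation

### 3.1. The Dual Representation

We use the conditions of [16] on the profile $k:[0,\infty)\to\mathbb R$.

1. $k$ is continuous, decreasing and strictly convex.
2. $k(0)=\beta>0$, and $k(t)\to0$ as $t\to\infty$.
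3. $k'(0+)=-\gamma$ with $0<\gamma<\infty$. As $t\to\infty$, $k'(t)\to0$ and $-tk'(t)\to\alpha<\beta$.
4. $k'$ is continuous apart from finitely many jumps.

Set $g(0)=\gamma$, and give $g=-k'$ either one-sided value at a jump. Then $g$ decreases strictly from $\gamma$ to $0$, so $0<g(t)<\gamma$ for $t>0$. The fundamental theorem of calculus, applied between the jumps, gives

$$k(t)=\int_t^\infty g(s)\,ds. \tag{2}$$

**Theorem 3.1** (Yuan and Li). *Under conditions 1–4, the function*

$$\varphi(p)=\int_0^\infty\min\{p,g(s)\}\,ds,\qquad 0\le p\le\gamma, \tag{3}$$

*is continuous, concave and strictly increasing, and maps $(0,\gamma)$ onto $(\alpha,\beta)$. For every $t\ge0$, and in particular for $t=M^2(x,x_i,\mathbf H)$,*

$$k(t)=\sup_{0<p<\gamma}\big(-pt+\varphi(p)\big), \tag{4}$$

*and this value is taken at $p=g(t)=-k'(t)$, which is the endpoint $\gamma$ when $t=0$.*

**Proof.** *Shape.* The integrand in (3) is continuous, concave and nondecreasing in $p$, and is dominated by the integrable function $g$. So $\varphi$ is continuous, concave and nondecreasing. If $p<q\le\gamma$, then $g>p$ on an interval next to $0$, and there $\min\{q,g\}>\min\{p,g\}$. Hence $\varphi(q)>\varphi(p)$.

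*Representation.* Bound the minimum by $p$ before $t$ and by $g$ after $t$:

$$\varphi(p)\le\int_0^t p\,ds+\int_t^\infty g(s)\,ds=pt+k(t). \tag{5}$$

For $p=g(t)$ both bounds are equalities, because $g$ decreases. Thus $k(t)$ is the maximum of $-pt+\varphi(p)$ on $[0,\gamma]$, and by continuity it is the supremum on $(0,\gamma)$.

*Range.* We have $\varphi(0)=0$ and $\varphi(\gamma)=\int_0^\infty g=\beta$, so $\varphi$ maps $(0,\gamma)$ onto $(0,\beta)$. Equality in (5) gives $tg(t)=\varphi(g(t))-k(t)\to0$ as $t\to\infty$, so $\alpha=0$. ∎

**Remark 1.** The endpoint at $t=0$ is implicit in [16], where the stated maximizer is also $-k'(0)=\gamma$. It cannot be avoided, since a strictly increasing function has no maximum on an open interval.

**Remark 2.** The proof uses only (2), for a nonnegative, nonincreasing, integrable $g$ with $0<g(0)=g(0+)=\gamma<\infty$. Strict convexity serves only to keep $g(t)$ inside $(0,\gamma)$ for $t>0$. If maximizers in $[0,\gamma]$ are allowed, the theorem therefore covers flat pieces and infinitely many jumps as well. For example, the Epanechnikov profile $k(t)=(1-t)_+$ has $\varphi(p)=p$.

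### 3.2. Relation to Earlier Proofs

By (5) and its equality case, $\varphi$ is the usual dual function. The proofs differ in what they must establish about it.

The construction of [1, 2] reads, in our notation,

$$\varphi(p)=k\big(g^{-1}(p)\big)+p\,g^{-1}(p).$$

It needs an inverse of $g$ on all of $(0,\gamma)$. Condition 4 allows gaps in the range of $g$, so the inverse must first be extended across them. Concavity, monotonicity and the endpoint values must then be derived from this expression.

The shortest earlier argument we know sets

$$\varphi(p)=\inf_{t\ge0}\big(k(t)+pt\big).$$

Concavity and inequality (5) are then immediate, and equality at $p=g(t)$ is the supporting line property of $k$. The rest of the theorem needs a study of the infimum. One shows, for example, that it is attained, that the minimizer is positive when $p<\gamma$, and that $\varphi$ has the right limits at both ends. These steps give strict monotonicity, the range, and the case $t=0$. The supporting line inequality alone gives the minorizer used in [5, 14], but not these properties of $\varphi$.

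Formula (3) removes the inner problem. Concavity, monotonicity, continuity and both endpoint values come from the function $p\mapsto\min\{p,c\}$, and jumps of $g$ need no separate case. The theorem is elementary by any route, so the saving consists of these auxiliary steps.

### 3.3. Mean Shift as Alternate Maximization

For $\mathbf p\in(0,\gamma]^N$, define

$$F(x,\mathbf p)=\sum_{i=1}^N w_i\big(-p_iM^2(x,x_i,\mathbf H)+\varphi(p_i)\big).$$

Theorem 3.1, applied term by term, gives $f(x)=\max_{\mathbf p}F(x,\mathbf p)$. We record the consequence for which the theorem was introduced. The ascent argument is the familiar one [5, 14].

**Proposition 3.1.** *Under conditions 1–4, iteration (1) maximizes $F$ alternately in $\mathbf p$ and in $x$. The values $f(x^l)=F(x^l,\mathbf p^{l+1})$ are nondecreasing and converge, and $x^l-x^{l-1}\to0$.*

**Proof.** By Theorem 3.1, $\mathbf p^l$ maximizes $F(x^{l-1},\cdot)$, with value $f(x^{l-1})$. Completing the square gives

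$$F(x,\mathbf p^l)=F(x^l,\mathbf p^l)-W_l\,M^2(x,x^l,\mathbf H).$$

So $x^l$ maximizes $F(\cdot,\mathbf p^l)$, and

$$f(x^l)\ge F(x^l,\mathbf p^l)=f(x^{l-1})+W_l\,M^2(x^{l-1},x^l,\mathbf H).$$

Since $f\le\beta$, the values converge and the last term tends to zero. Finally, $x^l\in S$ for $l\ge1$, so $W_l\ge g(D_{\mathbf H}^2)>0$ for $l\ge2$. ∎

Proposition 3.1 of [16] also asserts, without giving a proof, that the points $x^l$ converge. That is a separate question from the representation theorem, and it does not follow from vanishing steps alone. We prove it only for the large bandwidths of the next section, and we do not treat convergence rates. For results on both questions under further assumptions on the kernel, see [14].

## 4. Extension: The Uni-Mode Bandwidth

Annealed mean shift [13] starts from a bandwidth at which the density has a single mode. Proposition 3.3 of [16] gives an explicit bandwidth with this property. Formula (3) proves it without differentiating $\varphi$, which is useful because $k''$ may vanish at some points.

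**Proposition 4.1.** *Assume conditions 1–4. Suppose also that $k$ is twice differentiable on $(0,\infty)$ and that $L=\sup(-k''/k')$ is finite. Let $\mathbf H=\eta^2\mathbf H_0$ with*

$$\eta>\sqrt{2L}\,D_{\mathbf H_0}.$$

*Then $F$ is strictly concave on $S\times(0,\gamma]^N$, and $f$ is strictly concave on $S$. From every starting point, iteration (1) converges to the unique maximizer of $f$ on $S$.*

**Proof.** Put $\lambda=-g'/g$, so that $0\le\lambda\le L$ and $g$ is Lipschitz. The substitution $q=g(s)$ gives

$$\int_0^\infty\min\{p,g(s)\}\,\lambda(s)\,ds=\int_0^\gamma\frac{\min\{p,q\}}{q}\,dq=p+p\log\frac\gamma p .$$

Consequently

$$\varphi(p)=\frac1L\Big(p+p\log\frac\gamma p\Big)+\int_0^\infty\min\{p,g(s)\}\Big(1-\frac{\lambda(s)}L\Big)ds,$$

and the last integral is concave in $p$.

Now consider $J(u,p)=-p|u|^2+L^{-1}\big(p+p\log(\gamma/p)\big)$. Its second derivative in a nonzero direction $(v,r)$ is

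$$-2p\Big|v+\frac rp\,u\Big|^2-\frac{r^2}{p}\Big(\frac1L-2|u|^2\Big),$$

which is negative whenever $2L|u|^2<1$. For $x\in S$, the vector $u=\mathbf H^{-1/2}(x-x_i)$ satisfies $2L|u|^2\le2LD_{\mathbf H_0}^2/\eta^2<1$. Hence the $i$th term of $F$ is strictly concave in $(x,p_i)$, and $F$ is strictly concave. So is $f=\max_{\mathbf p}F$, because the maximum is attained.

Finally, $f$ is continuously differentiable and $W_l\le\gamma$. Proposition 3.1 therefore gives

$$\nabla f(x^{l-1})=2W_l\,\mathbf H^{-1}(x^l-x^{l-1})\to0 .$$

Every cluster point of the iterates is thus a critical point in $S$, and so is the unique maximizer of $f$ on $S$. Since $S$ is compact, the iterates converge to that point. ∎

## 5. Conclusion

The dual function in the HQ formulation of mean shift is the integral of the truncated weight function. Taking this as the definition proves the representation theorem of Yuan and Li under its original hypotheses, with one pointwise inequality in place of conjugation or inversion. For twice differentiable profiles with $-k''/k'$ bounded, a change of variable in the same integral gives their uni-mode bandwidth bound.
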